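\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\Do}{\mathcal D_o}
\newcommand{\cV}{\check V_L}
\newcommand{\dist}{\operatorname{dist}}

\title{Necessary and Sufficient Conditions for Unique Solvability of\\
Zubov and Infinite Horizon Hamilton-Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

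\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine when the infinite horizon Hamilton-Jacobi equation has exactly
one discontinuous viscosity solution of prescribed growth. The dynamics is
locally Lipschitz, the control set is compact, and the Lagrangian and
interest rate are continuous and of arbitrary sign. For forward complete
perturbed systems with an equilibrium, not assumed stable, we deduce necessary
and sufficient conditions for the generalized Zubov equation to have exactly
one normalized solution in each of three classes. For uniformly locally
asymptotically stable systems, the uniqueness condition for bounded solutions
is also equivalent to a strict dissipation inequality.
\end{abstract}

\section{Introduction}\label{intro}

Zubov's method \cite{Z64} recovers a domain of attraction from the solution
of a first order equation. Camilli, Gr\"une and Wirth \cite{CGW01} carried it
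over to systems $\dot x=f(x,a)$ whose perturbation $a$ ranges over a compact
set $A$. Their equation is
\begin{equation}\label{Z}
Z(x,v,Dv):=\min_{a\in A}\{-f(x,a)\cdot Dv-g(x,a)(1-v)\}=0,\qquad x\in\R^N,
\end{equation}
and the robust domain of attraction is $\Do=\{v<1\}$, where $v$ is the unique
bounded solution vanishing at the origin. This solution is $\cV=1-e^{-V_L}$,
where $V_L(x)$ is the supremum of the costs $\int_0^\infty g\,dt$ of the
trajectories from $x$. The cost $g$ is required to have a positive lower
bound away from the origin. Later work treats controlled systems
\cite{CGW08}, games \cite{GS11}, state constraints \cite{GZ15,ML26} and
approximate solutions \cite{LMFZ25}, again with positive costs and a local
stability or controllability hypothesis.

Malisoff \cite{M05} allowed $g$ to vanish. His starting point is the equation
\begin{equation}\label{HJ}
F(x,w,Dw):=\max_{a\in A}\{-f(x,a)\cdot Dw-\ell(x,a)+h(x,a)w\}=0,
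\end{equation}
understood in the discontinuous viscosity sense. Call $w$ {\bf normalized} if
$w(0)=0$ and $w$ is continuous at $0$. By \cite[Theorem 1]{M05}, if $h\ge0$,
$\ell$ has one sign, and all trajectories in an open invariant set converge
to $0$, then a normalized solution on that set must be the infinite horizon
value function. He deduces that $\cV$ is the only bounded normalized solution
of (\ref{Z}), assuming local stability of $f$, a Lipschitz or growth condition
on $g$, positivity of the integrated cost, and {\bf $g$ quasi-stability}:
every trajectory of finite cost converges to $0$. He also gives an example
where quasi-stability and uniqueness both fail. These conditions are
sufficient ones, and the next example shows that an exact condition has to
depend on the class of solutions.

\begin{example}\label{ex1}
Let $N=1$, $A=[-1,1]$, and
\[
f(x,a)=\frac{ax^2-x}{1+x^2},\qquad g(x)=\frac{|x(x-2)|}{1+x^2}.
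\]
Then $\Do=(-1,1)$, and (\ref{Z}) reads $xv'-x^2|v'|=|x(x-2)|(1-v)$. A
trajectory can rest at any $x$ with $|x|\ge1$. This costs nothing at $x=2$,
so quasi-stability fails. It costs $+\infty$ at the other rest points, some of
which can be reached from $2$. Hence $\cV=1$ for $|x|\ge1$, and integration
gives $\cV(x)=1-(1-x)e^{-x}$ on $[0,1]$. A second bounded, continuous,
normalized solution is
\[
v(x)=\begin{cases}\cV(x),&x\le1,\\ 1-(1-x)e^{-x},&1\le x\le2,\\
1+\frac1{27}(x+1)^3e^{-x},&x\ge2,\end{cases}
\]
since $v$ solves the equation classically on $(0,\infty)$. Nevertheless
Theorem \ref{thm3} below shows that $\cV$ is the only normalized solution
with values in $[0,1]$.
\end{example}

This paper replaces the sufficient conditions of \cite{M05} by necessary and
sufficient ones. Throughout, $A$ is compact, $f$ is locally Lipschitz in $x$,
and the costs are merely continuous. The contributions are as follows.
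\begin{enumerate}
\item Theorem \ref{thm1} characterizes the data for which (\ref{HJ}) has
exactly one solution $w=O(\rho)$, on any open set, for any positive continuous
weight $\rho$, and for $\ell$ and $h$ of any sign. Its uniqueness condition is
a test on individual trajectories of ordinary controls. For $h\ge0$, Theorem
\ref{thm2} gives the exact condition for a normalized solution to be unique.
In particular, the sign hypothesis on $\ell$ can be deleted from
\cite[Theorem 1]{M05}.

\item Let $f$ be forward complete, $g\ge0$, and $f$ and $g$ vanish at $x=0$.
Theorem \ref{thm3} shows that (\ref{Z}) has exactly one normalized solution in
a class listed below if and only if $V_L(x)\to0$ as $x\to0$ and the
corresponding condition holds.
\begin{center}
\begin{tabular}{ll}
values in $[0,1]$: & $V_L=+\infty$ outside $\Do$\\
bounded: & every trajectory that stays away from $0$ has infinite cost\\
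unrestricted: & as for bounded solutions, and no trajectory tends to infinity
\end{tabular}
\end{center}
In each case the solution is $\cV$, it is continuous, and $\Do=\{\cV<1\}$. No
stability is assumed (see \S\ref{dom} for the meaning of $\Do$ in this
generality). In Example \ref{ex3} the origin is a saddle.

\item If moreover $f$ is uniformly locally asymptotically stable and
$V_L(x)\to0$ as $x\to0$, then Theorem \ref{thm4} shows that quasi-stability is
equivalent to uniqueness of bounded normalized solutions, to their stability
under perturbation of the equation, and to the existence of a proper positive
definite $C^1$ function $\psi$ with $D\psi\cdot f<g$ off the origin. A $C^1$
change of unknown then turns (\ref{Z}) into a Zubov equation with a positive
definite cost, and we obtain an error bound for approximate solutions.
\end{enumerate}

Our sufficiency proofs use optimality principles for semicontinuous
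solutions, a method developed by Soravia \cite{S99}; see also
\cite{BCD97,M04,M05}. Garavello and Soravia \cite{GaS04} used it to describe
the extremal solutions of degenerate boundary value problems and to obtain
necessary and sufficient conditions for uniqueness in that setting. For
$\ell\ge0$, Motta and Sartori \cite{MS14} give sufficient conditions for
uniqueness, and they also work with trajectories that approach the target only
along a sequence of times. Degenerate interest rates are studied in
\cite{Za20} for coercive Hamiltonians on compact manifolds. Continuity of the
total cost at the origin appears as a hypothesis in \cite{LMFZ25,MS14}. The
step that makes our conditions necessary is Lemma \ref{lower}, which builds a
new solution from a single trajectory without controllability or stability.

\begin{remark}
We use the same notion of solution as \cite{M05}, and the solutions built in
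Lemma \ref{lower} are in general discontinuous. We do not characterize
uniqueness within the continuous functions. Theorem \ref{thm4}(iv), however,
is a statement about continuous solutions alone.
\end{remark}

Definitions and lemmas are collected in \S\ref{defs}. We treat (\ref{HJ}) in
\S\ref{inf} and (\ref{Z}) in \S\ref{zub}. Examples follow in \S\ref{illu}, and
open questions in \S\ref{concl}. Two appendices contain the technical proofs.

\section{Definitions and Lemmas}\label{defs}

Let $\Omega\subseteq\R^N$ be open. We write $B_r(x)$ for the closed ball,
$B_r=B_r(0)$, and $s^+=\max\{s,0\}$. We assume:
\begin{itemize}
\item[$(A_1)$] $A$ is a nonempty compact metric space.
\item[$(A_2)$] $f:\Omega\times A\to\R^N$ is continuous, and locally Lipschitz
in $x$ uniformly in $a$.
\item[$(A_3)$] $\ell,h:\Omega\times A\to\R$ are continuous.
\end{itemize}
The set $\cA$ of {\bf ordinary controls} consists of the measurable maps
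$[0,\infty)\to A$. The set $\cA^r\supseteq\cA$ of {\bf relaxed controls}
consists of the measurable maps into the probability measures on $A$;
functions of $a$ are extended to such measures by integration. For
$x\in\Omega$ and $\alpha\in\cA^r$, let $\phi(t)=\phi(t,x,\alpha)$,
$0\le t<\tau=\tau(x,\alpha)$, be the maximal solution in $\Omega$ of
$\dot\phi=f(\phi,\alpha)$, $\phi(0)=x$. If $\tau<\infty$, it eventually leaves
every compact subset of $\Omega$. A {\bf trajectory} corresponds to an
ordinary control unless it is called relaxed. Put
\[
H(t)=\int_0^th(\phi,\alpha)\,ds,\qquad
J(t)=\int_0^te^{-H(s)}\ell(\phi,\alpha)\,ds,\qquad
Q_z(t)=Q_z(t,x,\alpha)=J(t)+e^{-H(t)}z(\phi(t))
\]
for $z:\Omega\to\R$. Then
\begin{equation}\label{coc}
Q_z(s+t,x,\alpha)=J(s)+e^{-H(s)}\,Q_z\big(t,\phi(s),\alpha(s+\cdot)\big).
\end{equation}
For each compact $K\subset\Omega$ there is $T_K>0$ such that the relaxed
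trajectories from $K$ stay in one compact subset of $\Omega$ during $[0,T_K]$.
We use the following standard facts \cite{BCD97,W72}.
\begin{itemize}
\item[(R)] With weak-$\star$ convergence on bounded intervals, $\cA^r$ is
compact and metrizable, and the piecewise constant ordinary controls are
dense. If $(x_n,\alpha_n)\to(x,\alpha)$ and $T<\tau(x,\alpha)$, then
$T<\tau(x_n,\alpha_n)$ for large $n$, and $(\phi,H,J)$ converges uniformly on
$[0,T]$. The same holds in reversed time.
\end{itemize}

\begin{definition}
For locally bounded $w:\Omega\to\R$, let $w^*$ be its least upper
semicontinuous majorant and $w_*$ its greatest lower semicontinuous minorant.
We call $w$ a {\bf subsolution} of (\ref{HJ}) if
$F(x,w^*(x),D\gamma(x))\le0$ whenever $\gamma\in C^1$ and $w^*-\gamma$ has a
local maximum at $x$. We call it a {\bf supersolution} if
$F(x,w_*(x),D\gamma(x))\ge0$ at the local minima of $w_*-\gamma$, and a
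{\bf solution} if it is both. The other equations are understood in the same
way.
\end{definition}

The next two lemmas are versions of known principles \cite{BCD97,S99}. We
prove them because we allow $h<0$ and non-Lipschitz costs. The first proof is
in Appendix A.

\begin{lemma}\label{opt}
(a) If $u$ is an upper semicontinuous subsolution of (\ref{HJ}), then $Q_u$
is nondecreasing along every relaxed trajectory.

(b) If $v$ is a lower semicontinuous supersolution and $x\in\Omega$, then
some relaxed trajectory from $x$ satisfies $Q_v(t)\le v(x)$ for all $t<\tau$.
\end{lemma}

\begin{lemma}\label{dpp}
Let $z:\Omega\to\R$ be locally bounded.

(a) If $z(x)\le Q_z(t,x,a)$ for all $x$, all constant controls $a$ and all
$t<\tau$, then $z$ is a subsolution.

(b) Suppose that for each compact $K\subset\Omega$ there is $T\in(0,T_K]$ with
$\inf_{\alpha\in\cA^r}Q_{z_*}(t,x,\alpha)\le z(x)$ for all $x\in K$ and
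$0<t\le T$. Then $z$ is a supersolution.
\end{lemma}

\begin{proof}
(a) Taking $x_n\to x$ with $z(x_n)\to z^*(x)$ gives
$z^*(x)\le Q_{z^*}(t,x,a)$. If $\gamma$ touches $z^*$ from above at $x$, then
$\gamma(x)\le Q_\gamma(t,x,a)$ for small $t$. Differentiate at $t=0$.

(b) Fix a small $t>0$, take $x_n\to x$ with $z(x_n)\to z_*(x)$, and apply (R)
to nearly minimizing controls. This gives $\alpha\in\cA^r$ with
$Q_{z_*}(t,x,\alpha)\le z_*(x)$. If $\gamma$ touches $z_*$ from below at $x$,
then
\[
0\ge Q_\gamma(t,x,\alpha)-\gamma(x)\ge
-\int_0^te^{-H}F\big(\phi,\gamma(\phi),D\gamma(\phi)\big)\,ds .
\]
Divide by $t$ and let $t\to0$.
\end{proof}

We also need a variant, for continuous costs, of the infinite time relaxation
theorem of Ingalls, Sontag and Wang \cite{ISW03}. That theorem was applied to
Lipschitz costs in \cite[Appendix A]{M05}. The proof is in Appendix A.

\begin{lemma}\label{tube}
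Let $\phi$ be a relaxed trajectory on $[0,\tau)$, and let
$\eps:[0,\tau)\to(0,\infty)$ be continuous. There is a trajectory
$\tilde\phi$, possibly from another initial point, with the same $\tau$ and
with
\[
|\tilde\phi-\phi|\le\eps,\qquad|\tilde H-H|\le2,\qquad
1+\tilde J^+\le7(1+J^+)\qquad\text{on }[0,\tau).
\]
\end{lemma}

\section{Criteria for Infinite Horizon Problems}\label{inf}

\subsection{Solutions with Prescribed Growth}

Let $\rho:\Omega\to(0,\infty)$ be continuous. Put
$\|w\|_\rho=\sup_\Omega|w|/\rho$ and $\cW_\rho=\{w:\|w\|_\rho<\infty\}$. Where
$\rho$ tends to zero, membership in $\cW_\rho$ imposes a boundary condition.
Our uniqueness condition is
\begin{itemize}
\item[$(U_\rho)$] Every trajectory satisfies
$\displaystyle\sup_{0\le t<\tau}\frac{e^{H(t)}\,(1+J(t)^+)}{\rho(\phi(t))}=+\infty$.
\end{itemize}
Existence will be expressed through the optimal stopping values
\[
V_M(x)=\inf\{Q_{M\rho}(t,x,\alpha):\ \alpha\in\cA,\ 0\le t<\tau(x,\alpha)\},
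\qquad M\ge0.
\]

\begin{theorem}\label{thm1}
Assume $(A_1)$--$(A_3)$, and let $\rho:\Omega\to(0,\infty)$ be continuous.
\begin{itemize}
\item[(a)] $(U_\rho)$ is equivalent to the same condition for all relaxed
trajectories.
\item[(b)] Suppose $(U_\rho)$ holds. If $u\le C\rho$ is a subsolution of
(\ref{HJ}) and $v\ge-C\rho$ is a supersolution, where $C\ge0$, then
$u^*\le v_*$. Any solution $w\in\cW_\rho$ is continuous and equals $V_M$ for
all $M\ge\|w\|_\rho$.
\item[(c)] If $(U_\rho)$ fails, then $\cW_\rho$ contains either no solution or
infinitely many.
\item[(d)] $\cW_\rho$ contains exactly one solution if and only if $(U_\rho)$
holds and $\|V_M\|_\rho<M$ for some $M$.
\end{itemize}
\end{theorem}

Part (c) rests on the following construction.

\begin{lemma}\label{lower}
Let $w$ be a solution of (\ref{HJ}), and let $b\le w$ be continuous on
$\Omega$. Suppose that $k\in\R$ and a relaxed trajectory $\phi$ from $x$
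satisfy
\[
m(t):=e^{H(t)}\big(k-J(t)\big)\ \ge\ b(\phi(t))\qquad\text{for all }t<\tau .
\]
Then there is a solution $\tilde w$ such that $b\le\tilde w\le w^*$,
$\tilde w(x)\le k$, and $\tilde w\ge w_*$ outside the closure of
$\phi([0,\tau))$.
\end{lemma}

\begin{proof}
We construct the two envelopes of $\tilde w$ separately. With
$\inf\emptyset=+\infty$, set
\[
z^0(y)=\min\big\{w_*(y),\ \inf\{m(s):\phi(s)=y\}\big\},\qquad z=(z^0)_* .
\]
Then $b\le z\le w_*$, $z(x)\le k$, and $z=w_*$ outside the closure of
$\phi([0,\tau))$. Let $K$ be compact, $y\in K$ and $t\le T_K$. Lemma
\ref{opt}(b) gives a relaxed trajectory from $y$ with
$Q_z(t)\le Q_{w_*}(t)\le w_*(y)$. If $y=\phi(s)$, then $s+t<\tau$ and
$z(\phi(s+t))\le m(s+t)$. Writing $\alpha$ for the control of $\phi$, we get
$Q_z(s+t,x,\alpha)\le k$, and (\ref{coc}) turns this into
$Q_z(t,y,\alpha(s+\cdot))\le m(s)$. So Lemma \ref{dpp}(b) applies to $z^0$,
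and $z$ is a supersolution.

Next let $q=(w^*)_*$, so that $w_*\le q\le w^*$. Fix $y$, a constant control
$a$, and $t<\tau(y,a)$. Choose $y_n'\to\phi(t,y,a)$ with
$w^*(y'_n)\to q(\phi(t,y,a))$. Solving backward gives $y_n\to y$ with
$\phi(t,y_n,a)=y_n'$. By Lemma \ref{opt}(a),
\[
q(y)\le\liminf_n w^*(y_n)\le\lim_n Q_{w^*}(t,y_n,a)=Q_q(t,y,a).
\]
So $q$ is a subsolution, by Lemma \ref{dpp}(a).

Choose a countable set $S\subset\Omega$ containing $x$ such that
$\{(y,z(y)):y\in S\}$ is dense in the graph of $z$. Define $\tilde w=z$ on $S$
and $\tilde w=q$ elsewhere. Then $z\le\tilde w\le q$, and the choice of $S$
gives $\tilde w_*=z$. Since $\Omega\setminus S$ is dense and $q$ is lower
semicontinuous, $\tilde w^*\ge q$, and therefore $\tilde w^*=q^*$. Thus
$\tilde w$ is a solution with the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) Suppose the supremum in $(U_\rho)$ is finite for a relaxed trajectory.
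Apply Lemma \ref{tube} with $\eps(\cdot)$ so small that
$\rho(\tilde\phi)\ge\rho(\phi)/2$. Then the supremum is finite for
$\tilde\phi$.

(b) Fix $x$, take the relaxed trajectory that Lemma \ref{opt}(b) provides for
$v_*$, and put $\sigma(t)=e^{-H(t)}\rho(\phi(t))$. From
$Q_{v_*}\le v_*(x)$ we get $J\le v_*(x)+C\sigma$. If $\inf\sigma$ were
positive, $(1+J^+)/\sigma$ would be bounded, contrary to (a). Hence
$\inf\sigma=0$. By Lemma \ref{opt}(a),
\[
u^*(x)-v_*(x)\le Q_{u^*}(t)-Q_{v_*}(t)\le2C\sigma(t),
\]
so $u^*(x)\le v_*(x)$. Taking $u=v=w$ shows that a solution $w\in\cW_\rho$ is
continuous. Let $M\ge\|w\|_\rho$. Every trajectory from $x$ satisfies
$w(x)\le Q_w\le Q_{M\rho}$, so $w\le V_M$. Along the relaxed trajectory just
used, $Q_{M\rho}(t)\le w(x)+2M\sigma(t)$. Approximating it on $[0,t]$ by (R)
gives $V_M(x)\le w(x)+2M\sigma(t)$ for all $t<\tau$, so $V_M\le w$.

(c) Let $w\in\cW_\rho$ be a solution, and let a trajectory from $x$ satisfy
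$e^H(1+J^+)\le C\rho(\phi)$. For $k\le-1$, Lemma \ref{lower} applies with
$b=-(|k|C+\|w\|_\rho)\rho$. It gives a solution in $\cW_\rho$ whose value at
$x$ is at most $k$. Let $k\to-\infty$.

(d) Necessity follows from (c) and (b). For sufficiency, by (b) it is enough
to show that $V_M$ is a solution when $\|V_M\|_\rho<M$. By (\ref{coc}),
$V_M(x)\le Q_{V_M}(t,x,a)$, so $V_M$ is a subsolution. Fix
$C\in(\|V_M\|_\rho,M)$ and a compact $K$. There is $T\in(0,T_K]$ such that
$Q_{M\rho}(s,x,\alpha)\ge C\rho(x)$ for all $x\in K$, $s\le T$ and $\alpha$.
A minimizing sequence $(s_n,\alpha_n)$ for $V_M(x)$, $x\in K$, therefore has
$s_n>T$ for large $n$. For $t\le T$, (\ref{coc}) then gives
$Q_{V_M}(t,x,\alpha_n)\le Q_{M\rho}(s_n,x,\alpha_n)\to V_M(x)$. By Lemma
\ref{dpp}(b), $V_M$ is a supersolution.
\end{proof}

\subsection{Normalized Solutions}

Let $\cG$ be an open set containing $0$, and take $\Omega=\cG\setminus\{0\}$.
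Let $\cS$ be the set of normalized functions on $\cG$ that solve (\ref{HJ}) on
$\Omega$, and let $\cS_b$ consist of its bounded members. A (relaxed)
trajectory {\bf stays away from $0$} if $\inf_{t<\tau}|\phi(t)|>0$.

\begin{theorem}\label{thm2}
Assume $(A_1)$--$(A_3)$ on $\cG\setminus\{0\}$, and $h\ge0$.
\begin{itemize}
\item[(a)] Suppose $\cS_b\ne\emptyset$. Then $\cS_b$ has exactly one element
if and only if $H+J^+$ is unbounded along every trajectory that stays away
from $0$.
\item[(b)] Suppose $\cS\ne\emptyset$. Then $\cS$ has exactly one element if
and only if, for every trajectory that stays away from $0$, there is a compact
$K\subset\cG$ such that $H+J^+$ is unbounded on $\{t:\phi(t)\in K\}$.
\end{itemize}
In both cases the unique element is continuous. Each of the two trajectory
conditions is equivalent to its analogue for relaxed trajectories, whether or
not solutions exist.
\end{theorem}

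\begin{proof}
Let $\cR$ be the set of continuous functions on $\cG$ that vanish at $0$ and
are positive elsewhere. If $z$ is locally bounded on $\Omega$ and tends to $0$
at the origin, then $|z|\le\rho$ for some $\rho\in\cR$, and $\rho$ can be
taken bounded if $z$ is. Indeed, take
$\rho(x)=\min\{|x|,1\}+\sum_i\chi_i(x)\sup_{O_i}|z|$, where $\{\chi_i\}$ is a
locally finite partition of unity on $\Omega$ subordinate to balls
$O_i\Subset\Omega$ whose diameters do not exceed their distances to $0$.

The set $\cR$ is closed under sums, and failure of $(U_\rho)$ persists when
$\rho$ increases. By Theorem \ref{thm1}(b),(c), a nonempty $\cS$ therefore has
one element exactly when $(U_\rho)$ holds for all $\rho\in\cR$, and that
element is then continuous. The same holds for $\cS_b$ with bounded
$\rho\in\cR$.

For a given (relaxed) trajectory let
$P(y)=\sup\{e^{H(t)}(1+J(t)^+):\phi(t)=y\}$, with $\sup\emptyset=0$. The
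trajectory violates $(U_\rho)$ for some $\rho\in\cR$ exactly when $P$ is
locally bounded and tends to $0$ at the origin. Since $h\ge0$, we have
$P\ge1$ on the trajectory. So this happens exactly when the trajectory stays
away from $0$ and $H+J^+$ is bounded during the visits to each compact subset
of $\cG$. For bounded $\rho$ we require in addition that $P$ be bounded. This
proves (a) and (b), and the last assertion follows from Theorem \ref{thm1}(a).
\end{proof}

As in \cite{M05}, let $V_\infty(x)$ be the infimum of $\lim_{t\to\infty}J(t)$
over those $\alpha\in\cA$ for which the limit exists in $[-\infty,+\infty]$.

\begin{corollary}\label{vinf}
Assume $(A_1)$--$(A_3)$ on $\cG$, with $h\ge0$, $f(0,\cdot)=0$ and
$\ell(0,\cdot)=0$. Suppose all trajectories from $\cG$ remain in $\cG$ for all
$t\ge0$, and that either
\begin{itemize}
\item[(i)] they all converge to $0$, or
\item[(ii)] none stays away from $0$, and $\ell$ does not change sign.
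\end{itemize}
Then every $w\in\cS$ equals $V_\infty$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm2}, $w$ is continuous. A trajectory from $x\ne0$ never
reaches $0$, so there are $t_n\to\infty$ with $\phi(t_n)\to0$. By Lemma
\ref{opt}(a), $Q_w$ increases to a limit $Q_w(\infty)\ge w(x)$, and
$J(t_n)\to Q_w(\infty)$. The limit of $J$ exists, in case (i) because
$Q_w-J\to0$ and in case (ii) by monotonicity. Hence
$V_\infty(x)=\inf_{\alpha\in\cA}Q_w(\infty)\ge w(x)$.

Let $\eps>0$. Build a control in successive steps whose lengths are bounded
below while the state is in a compact subset of $\Omega$. On step $k\ge1$,
approximate the relaxed control of Lemma \ref{opt}(b) by an ordinary one, so
that $Q_w$ rises by at most $2^{-k}\eps$. This is possible by (R) and the
continuity of $w$. The steps exhaust $[0,\infty)$, and
$Q_w(\infty)\le w(x)+\eps$.
\end{proof}

\begin{remark}
Case (i) is \cite[Theorem 1]{M05} without its sign hypothesis. (For $\ell$ of
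both signs, \cite[\S3.2]{M05} treats continuous solutions and the relaxed
value function.) The condition $f(0,\cdot)=0$ is automatic in case (i): if
$f(0,a)\ne0$, applying $a$ for a fixed short time after each return to a small
ball produces a trajectory that does not converge to $0$. When $h\equiv0$ and
$\ell\le0$, which is the case that yields Lyapunov functions, $H+J^+\equiv0$.
Theorem \ref{thm2} then says that a normalized solution is unique if and only
if no trajectory stays away from $0$.
\end{remark}

\section{Domains of Attraction and the Generalized Zubov Equation}\label{zub}

In this section the {\bf standing hypotheses} are $(A_1)$, $(A_2)$ on $\R^N$,
and:
\begin{itemize}
\item[$(A_4)$] $f(0,\cdot)=0$, and every trajectory in $\R^N$ is defined on
$[0,\infty)$.
\item[$(A_5)$] $g:\R^N\times A\to[0,\infty)$ is continuous, and
$g(0,\cdot)=0$.
\end{itemize}
By Lemma \ref{tube}, relaxed trajectories are also defined on $[0,\infty)$.
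By (R), the set reachable from a bounded set in bounded time is bounded. Put
\[
\Gamma(t)=\int_0^tg(\phi,\alpha)\,ds,\qquad
V_L(x)=\sup_{\alpha\in\cA}\Gamma(\infty),\qquad\cV=1-e^{-V_L}.
\]
We call $\Gamma(\infty)$ the {\bf cost} of the trajectory. By (R), the
supremum is unchanged if it is taken over $\cA^r$.

A function $w$ solves (\ref{Z}) if and only if $1-w$ solves (\ref{HJ}) with
$(\ell,h)=(0,g)$. Equivalently, $-w$ solves (\ref{HJ}) with $(\ell,h)=(-g,g)$,
and for this choice $H+J^+=\Gamma$. Since $Z(0,\cdot,\cdot)=0$, the equation
imposes no condition at the origin.

\subsection{Domains of Attraction}\label{dom}

Let $\Do$ be the set of $x$ with the following property: for each $r>0$ there
is $T$ such that every trajectory from $x$ meets $B_r$ by time $T$. We say $f$
is {\bf uniformly locally asymptotically stable (ULAS)} if there are $r_0>0$
and a function $\beta$ of class $\mathcal{KL}$ with
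$|\phi(t,x,\alpha)|\le\beta(|x|,t)$ for all $|x|\le r_0$, $t\ge0$ and
$\alpha\in\cA$. In that case it suffices to test $r=r_0$, so $\Do$ is the
robust domain of attraction of \cite{CGW01,M05}.

\begin{lemma}\label{basic}
Under the standing hypotheses:
\begin{itemize}
\item[(a)] $x\notin\Do$ if and only if some relaxed trajectory from $x$ stays
away from $0$. Trajectories from $\Do$ remain in $\Do$.
\item[(b)] If $V_L$ is bounded near $0$, it is bounded near each point of
$\Do$.
\item[(c)] $\cV$ is a solution of (\ref{Z}).
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $x\notin\Do$, there are $r>0$ and trajectories from $x$ that avoid
$B_r$ on $[0,n]$, $n=1,2,\dots$. A limit given by (R) stays away from $0$.
Conversely, if a relaxed trajectory from $x$ avoids $B_{2r}$, then its ordinary
approximations avoid $B_r$ for arbitrarily long times. Invariance follows by
concatenation.

(b) Let $V_L$ be bounded on $B_{2r}$, and let all trajectories from $x$ meet
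$B_r$ by time $T$. By (R), all trajectories from points near $x$ meet $B_{2r}$
by time $T$. Their costs up to that time are uniformly bounded.

(c) The function $U=e^{-V_L}$ satisfies
$U(x)=\inf_{\alpha\in\cA}e^{-\Gamma(t)}U(\phi(t))$ for every $t\ge0$. Apply
Lemma \ref{dpp} with $(\ell,h)=(0,g)$.
\end{proof}

We can now remove the stability and growth hypotheses from
\cite[Theorem 2]{M05}, following the outline of its proof.

\begin{proposition}\label{aux}
Assume the standing hypotheses. Let $\cO\ni0$ be open, with $V_L=+\infty$ on
$\cO\setminus\Do$. Let $w$ be a normalized solution of
$\min_{a\in A}\{-f\cdot Dw-g\}=0$ on $\cO$ that is bounded below and tends to
$+\infty$ at each point of $\partial\cO$. Then $\cO=\Do$ and $w=V_L$ on $\cO$.
\end{proposition}

\begin{proof}
The function $-w$ solves (\ref{HJ}) with $(\ell,h)=(-g,0)$. By Lemma
\ref{opt}(a), $\Gamma(t)+w_*(\phi(t))\le w_*(x)$ as long as $\phi$ remains in
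$\cO$. So trajectories cannot reach $\partial\cO$, and $V_L$ is finite on
$\cO$. Hence $\cO\subseteq\Do$, and Corollary \ref{vinf}(ii) gives $w=V_L$ on
$\cO$. By Lemma \ref{basic}(b), $\Do\cap\partial\cO=\emptyset$. A trajectory
from a point of $\Do\setminus\cO$ would stay in $\Do$ and enter $\cO$, so it
would meet $\Do\cap\partial\cO$. Thus $\Do=\cO$.
\end{proof}

The hypothesis on $V_L$ holds if every trajectory of finite cost from $\cO$
converges to $0$, as is assumed in \cite{M05}. This follows from Lemma
\ref{basic}(a) and Lemma \ref{tube} with $h=g$.

\subsection{Unique Solvability of the Generalized Zubov Equation}

Consider the following conditions.
\begin{itemize}
\item[$(Z_0)$] $V_L(x)\to0$ as $x\to0$.
\item[$(Z_1)$] $V_L=+\infty$ on $\R^N\setminus\Do$.
\item[$(Z_2)$] Every trajectory that stays away from $0$ has infinite cost.
\item[$(Z_3)$] No trajectory satisfies $|\phi(t)|\to\infty$.
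\end{itemize}
Condition $(Z_0)$ holds, for instance, if $f$ is uniformly locally
exponentially stable and $g\le C|x|^\lambda$ near $0$ for some $\lambda>0$.
Quasi-stability implies $(Z_2)$. By Theorem \ref{thm2}, $(Z_2)$ extends to
relaxed trajectories, so it implies $(Z_1)$ by Lemma \ref{basic}(a).

\begin{theorem}\label{thm3}
Under the standing hypotheses, equation (\ref{Z}) has
\begin{itemize}
\item[(a)] exactly one normalized solution with values in $[0,1]$ if and only
if $(Z_0)$ and $(Z_1)$ hold;
\item[(b)] exactly one bounded normalized solution if and only if $(Z_0)$ and
$(Z_2)$ hold;
\item[(c)] exactly one normalized solution if and only if $(Z_0)$, $(Z_2)$
and $(Z_3)$ hold.
\end{itemize}
In each case the solution is $\cV$, it is continuous on $\R^N$, and
$\Do=\{\cV<1\}$.
\end{theorem}

\begin{proof}
We begin with two observations. First, under $(Z_0)$, Lemma \ref{basic} shows
that $\cV$ is a normalized solution with values in $[0,1]$. If $(Z_1)$ holds
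too, then $\Do=\{V_L<\infty\}=\{\cV<1\}$, and this set is open.

Second, let $w$ be a normalized solution and $u=1-w$. By Lemma \ref{opt}(a),
every trajectory from $x$ satisfies
\begin{equation}\label{sub}
u^*(x)\le e^{-\Gamma(t)}u^*(\phi(t))\qquad\text{for all }t\ge0 .
\end{equation}
This gives $u(x)\le e^{-\Gamma(\infty)}$ if the trajectory does not stay away
from $0$. It gives the same bound if $\Gamma(\infty)=\infty$ and
$\liminf_{t\to\infty}u^*(\phi(t))<\infty$. If every trajectory from $x$ is of
one of these two kinds, then
\begin{equation}\label{min}
0\le\cV(x)\le w(x).
\end{equation}

(b), (c) Apply Theorem \ref{thm2} to $-w$, with $\cG=\R^N$ and
$H+J^+=\Gamma$. Its condition (a) is $(Z_2)$. Its condition (b) is $(Z_2)$
together with $(Z_3)$, because a trajectory that tends to infinity stays away
from $0$. With the first observation, this proves sufficiency and continuity.
Conversely, let $w$ be the unique solution in its class. Theorem \ref{thm2}
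gives $(Z_2)$, and also $(Z_3)$ in case (c). Then (\ref{min}) holds for all
$x$, and $(Z_0)$ follows.

(a) Assume $(Z_0)$ and $(Z_1)$, and let $w$ be a normalized solution with
values in $[0,1]$. The set $\Do$ is open and invariant, and no trajectory in
it stays away from $0$. By Theorem \ref{thm2}, $w=\cV$ on $\Do$, and $w$ is
continuous there. For $x\notin\Do$, (\ref{sub}) gives
$0\le u_*(x)\le u^*(x)\le e^{-V_L(x)}=0$. So $w$ is continuous at $x$, and
$w(x)=1=\cV(x)$.

Conversely, let $w$ be the only normalized solution with values in $[0,1]$,
and let $x\notin\Do$. Take a relaxed trajectory from $x$ that stays away from
$0$, and apply Lemma \ref{lower} to $u$ with $(\ell,h)=(0,g)$, $b=0$ and
$k=0$. We get a solution $\tilde u$ with $0\le\tilde u\le u^*\le1$,
$\tilde u(x)=0$, and $\tilde u\ge u_*$ near $0$. Then $1-\tilde u$ is
normalized, so $\tilde u=u$. This shows that $w=1$ outside $\Do$. In
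particular $\Do$ is a neighborhood of $0$. Since (\ref{min}) holds on $\Do$,
we obtain $(Z_0)$. Uniqueness now gives $w=\cV$, and $(Z_1)$ follows.
\end{proof}

\begin{remark}
We have $V_L(x)\ge\Gamma(t)+V_L(\phi(t))$. So in each case $\cV$ is a robust
Lyapunov function on $\Do$ in the sense of \cite{M05}, provided $\Gamma(t)>0$
for $t>0$ along all trajectories in $\Do\setminus\{0\}$. That positivity plays
no part in existence or uniqueness.
\end{remark}

\subsection{Storage Functions and Approximate Solutions}

For ULAS dynamics, a trajectory either converges to $0$ or never meets
$B_{r_0}$, so $(Z_2)$ coincides with quasi-stability. It can then be tested
without computing trajectories. Call $\psi\in C^1(\R^N)$ a {\bf storage
function} if it is positive definite, tends to $+\infty$ as $|x|\to\infty$,
and satisfies
\[
D\psi(x)\cdot f(x,a)<g(x,a)\qquad\text{for all }x\ne0,\ a\in A .
\]
Inequalities of this kind characterize detectability \cite{I01,KSW01}. In
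optimal control they are used to replace a cost by a positive ``rotated'' cost
\cite{G21}, as we do in Corollary \ref{rot}.

\begin{theorem}\label{thm4}
Assume the standing hypotheses and $(Z_0)$, and let $f$ be ULAS. The following
are equivalent.
\begin{itemize}
\item[(i)] Equation (\ref{Z}) has exactly one bounded normalized solution.
\item[(ii)] Every trajectory of finite cost converges to $0$.
\item[(iii)] There is a storage function.
\item[(iv)] Whenever $w_n$ are uniformly bounded continuous functions,
vanishing and equicontinuous at $0$, that solve $Z(x,w_n,Dw_n)=e_n(x)$ on
$\R^N$ with continuous $e_n\to0$ uniformly, we have $w_n\to\cV$ locally
uniformly.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm3}(b) gives (i)$\Leftrightarrow$(ii), and
(ii)$\Rightarrow$(iii) is proved in Appendix B.

(iii)$\Rightarrow$(ii). Since $\psi(\phi(t))\le\psi(x)+\Gamma(t)$, a
trajectory of finite cost is bounded. If it stayed away from $0$, we would
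have $g-D\psi\cdot f\ge\delta$ along it for some $\delta>0$. Then
$\psi(\phi(t))\le\psi(x)+\Gamma(\infty)-\delta t\to-\infty$, which is
impossible.

(ii)$\Rightarrow$(iv). By the Barles-Perthame stability theorem
\cite[Chapter V]{BCD97}, the half-relaxed limits
$\overline w(x)=\limsup_{n\to\infty,\,y\to x}w_n(y)$ and
$\underline w(x)=\liminf_{n\to\infty,\,y\to x}w_n(y)$ are a subsolution and a
supersolution of (\ref{Z}). Both are bounded and normalized. By the proof of
Theorem \ref{thm2}, $(U_\rho)$ holds for $(\ell,h)=(-g,g)$ and all bounded
$\rho\in\cR$. Theorem \ref{thm1}(b) gives $\overline w\le\cV\le\underline w$,
which is the asserted convergence.

(iv)$\Rightarrow$(ii). Let $\eta:\R^N\to[-1,1]$ be continuous, equal to $1$
on $B_{r_0/2}$ and to $-1$ outside $B_{r_0}$. For $\lambda>0$ put
\[
u_\lambda(x)=\inf_{\alpha\in\cA}\int_0^\infty
\lambda e^{-\lambda t-\Gamma(t)}\eta(\phi(t))\,dt,\qquad w_\lambda=1-u_\lambda .
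\]
Then $|u_\lambda|\le1$. The integral over $[T,\infty)$ is at most
$e^{-\lambda T}$ in absolute value, so $u_\lambda$ is continuous by (R). By
dynamic programming and Lemma \ref{dpp}, $u_\lambda$ solves (\ref{HJ}) with
$(\ell,h)=(\lambda\eta,g+\lambda)$. That is,
$Z(x,w_\lambda,Dw_\lambda)=\lambda(u_\lambda-\eta)$, and the right side is
bounded by $2\lambda$. Trajectories that start near $0$ remain in
$B_{r_0/2}$, so $0\le w_\lambda\le\cV$ on a fixed neighborhood of $0$. By
$(Z_0)$, the sequence $w_{1/n}$ meets the requirements in (iv). If (ii) fails,
some trajectory of finite cost, from $x$ say, never meets $B_{r_0}$. Then
$w_\lambda(x)\ge1+e^{-\Gamma(\infty)}$ for all $\lambda$, whereas
$\cV(x)\le1$. So (iv) fails.
\end{proof}

The conclusion of \cite{M05} asks how the numerical analysis of (\ref{Z})
extends to degenerate costs. The next result is a step in that direction. For
error bounds with positive costs and no perturbations, see \cite{L26,LMFZ25}.

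\begin{corollary}\label{rot}
Under the hypotheses of Theorem \ref{thm4}, let $\psi$ be a storage function.
Put $\chi=1-e^{-\psi}$, $\tilde g=g-D\chi\cdot f$ and
$\mu(x)=\min_{a\in A}\tilde g(x,a)$. Then $\mu>0$ off the origin, and:
\begin{itemize}
\item[(a)] The substitution $1-\tilde w=e^{-\chi}(1-w)$ maps the solutions of
(\ref{Z}) bijectively onto the solutions of (\ref{Z}) with cost $\tilde g$. It
preserves boundedness and normalization.
\item[(b)] Let $\eps>0$. If $w$ is bounded, $\limsup_{x\to0}|w(x)|\le\eps$,
and $-\eps\mu\le Z(x,w,Dw)\le\eps\mu$ in the viscosity sense on
$\R^N\setminus\{0\}$, then $|w-\cV|\le3\eps$ there.
\end{itemize}
\end{corollary}

\begin{proof}
For $x\ne0$ we have $D\chi\cdot f=e^{-\psi}D\psi\cdot f<e^{-\psi}g\le g$. Part
(a) follows by applying the identity
$-f\cdot D(e^{-\chi}\gamma)+\tilde ge^{-\chi}\gamma=e^{-\chi}(-f\cdot D\gamma+g\gamma)$
to test functions $\gamma$. For (b), note that
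$-f\cdot De^\chi+ge^\chi=e^\chi\tilde g\ge\mu$ for all $a$. So
$-w-\eps e^\chi$ is a subsolution, and $-w+\eps e^\chi$ a supersolution, of
(\ref{HJ}) with $(\ell,h)=(-g,g)$. The positive part of the first and the
negative part of the second are bounded and tend to $0$ at the origin. Compare
both with $-\cV$, using Theorem \ref{thm1}(b) with a bounded $\rho\in\cR$.
This gives $|w-\cV|\le\eps e^\chi\le3\eps$.
\end{proof}

\section{Illustrations}\label{illu}

Example \ref{ex1} satisfies $(Z_0)$ and $(Z_1)$ but not $(Z_2)$, so it
separates cases (a) and (b) of Theorem \ref{thm3}. The next example separates
(b) and (c).

\begin{example}
Keep the dynamics of Example \ref{ex1}, and take $g(x)=|x|/(1+x^2)$. Then
$(Z_0)$ holds, and $\psi(x)=\frac14\ln(1+x^2)$ is a storage function, since
$\psi'f\le|x|^3/(2(1+x^2)^2)<g$ for $x\neq0$. The equation is
$xv'-x^2|v'|=|x|(1-v)$, and its only bounded normalized solution is
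$\cV=\min\{|x|,1\}$. The trajectories with $a\equiv1$ from $x>1$ violate
$(Z_3)$, and indeed $|x|$ is another normalized solution.
\end{example}

\begin{example}\label{ex3}
Let $N=2$, $A=[1,2]$, $E=\frac12x_2^2-\frac12x_1^2+\frac14x_1^4$, and
\[
f(x,a)=\big(x_2,\ x_1-x_1^3-ax_2E\big),\qquad
g(x)=x_2^2E^2+\big(-E-\tfrac18\big)^+ .
\]
Since $f$ is affine in $a$, relaxed trajectories are trajectories. We have
$\dot E=-ax_2^2E$, so $E$ keeps its sign and $|E|$ does not increase. All
trajectories are therefore bounded, which gives $(A_4)$ and $(Z_3)$. On the
invariant set $\{E\ge-\frac18\}$ we have $g\le-\frac d{dt}(E^2/2)$. Hence
$V_L\le E^2/2$ there, and $(Z_0)$ holds.

Let $E_\infty$ be the limit of $E$ along a trajectory. If $E_\infty=0$, the
$\omega$-limit set lies in the figure eight $\{E=0\}$ and is invariant under
the undamped flow, so it contains the origin. If $E_\infty\ne0$, then
$\int x_2^2\,dt<\infty$, and two applications of Barb\u alat's lemma give
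$x_2\to0$ and $x_1-x_1^3\to0$. Thus $E_\infty=-\frac14=\min E$, which forces
the trajectory to be one of the rest points $(\pm1,0)$. There $g=\frac18$, so
$(Z_2)$ holds.

By Theorem \ref{thm3}(c), $\cV$ is the only normalized solution of (\ref{Z}),
bounded or not, and $\{\cV<1\}=\Do=\R^2\setminus\{(\pm1,0)\}$. For each
constant $a$ the origin is a saddle whose stable manifold is $\{E=0\}$. So $f$
is not ULAS. Quasi-stability fails too, since the trajectories with constant
$a$ and $E>0$ have finite cost and do not converge to $0$.
\end{example}

\section{Conclusion}\label{concl}

For locally Lipschitz dynamics, compact control sets and continuous costs, we
characterized unique solvability of (\ref{HJ}) in weighted classes of
discontinuous viscosity solutions. For the Zubov equation this gave three
different conditions for three classes of solutions, none of which requires
stability. Two questions are not settled here. One is to characterize
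uniqueness among continuous solutions. The other is to find a counterpart of
the storage function when the origin is unstable. The strict inequality of
Theorem \ref{thm4}(iii) cannot hold along a homoclinic loop of zero cost, such
as those in Example \ref{ex3}.

\appendix
\section{Appendix: Optimality Principles and Relaxation}

\begin{proof}[Proof of Lemma \ref{opt}]
We prove (b) first, by inf-convolution and sampling in the manner of
\cite{CLSS97}. Fix $x_0\in\Omega$, let
$r=\frac14\min\{1,\dist(x_0,\R^N\setminus\Omega)\}$, and put $B=B_{2r}(x_0)$.
Let $M=1+\sup(|f|+|h|+|v|)$ over $B\times A$, and let $L$ be a Lipschitz
constant for $f$ on $B$. Set $T=r/M$ and $\Lambda=2L+M$. Relaxed trajectories
from $x_0$ stay in $B_r(x_0)$ during $[0,T]$. For $\eps>0$ define
\[
\Phi_\eps(t,x)=\min_{y\in B}\big[v(y)+e^{-\Lambda t}|x-y|^2/\eps\big],
\qquad(t,x)\in[0,T]\times B_r(x_0).
\]
A minimizer $y$ satisfies $|x-y|^2\le2Me^{\Lambda T}\eps$, so it is interior
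to $B$ for small $\eps$. Put $q=e^{-\Lambda t}|x-y|^2/\eps$ and
$p=2e^{-\Lambda t}(x-y)/\eps$. Since $v$ is a supersolution, some $a\in A$
satisfies $f(y,a)\cdot p+\ell(y,a)-h(y,a)v(y)\le0$. As
$|f(x,a)-f(y,a)|\,|p|\le2Lq$, we obtain
\begin{equation}\label{aim}
-\Lambda q+f(x,a)\cdot p+\ell(x,a)-h(x,a)\big(v(y)+q\big)\le\omega(\eps).
\end{equation}
Here $\omega(\eps)\ge0$ does not depend on $(t,x)$, and it tends to $0$ with
$\eps$ by the uniform continuity of $\ell$ and $h$ on $B\times A$.

Take a partition $\{t_i\}$ of $[0,T]$. Starting from $x_0$, choose $(y,a)$ as
above at $(t_i,\phi(t_i))$, and use $a$ on $[t_i,t_{i+1}]$. On that interval
the function
\[
J(s)+e^{-H(s)}\big[v(y)+e^{-\Lambda s}|\phi(s)-y|^2/\eps\big]
\]
majorizes $J(s)+e^{-H(s)}\Phi_\eps(s,\phi(s))$, with equality at $t_i$. Its
derivative is $e^{-H(s)}$ times the left side of (\ref{aim}), evaluated at
$(s,\phi(s))$ with $(y,a)$ frozen. For fixed $\eps$, that expression is
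uniformly continuous in $(t,x)$, uniformly in $(y,a)$. For a fine partition
the derivative is therefore at most $e^{MT}(\omega(\eps)+\eps)$. Summing gives
\[
J(t)+e^{-H(t)}\Phi_\eps(t,\phi(t))\le v(x_0)+Te^{MT}(\omega(\eps)+\eps),
\qquad0\le t\le T .
\]
Let $\eps\to0$ along a sequence for which the controls converge in $\cA^r$.
Since $\Phi_\eps(t,x)\ge v(y)$ with $|x-y|\to0$, lower semicontinuity gives
$Q_v(t)\le v(x_0)$ on $[0,T]$ for the limit control.

Repeat this from the endpoint and concatenate, using (\ref{coc}). The step
length $T$ is bounded below for $x_0$ in a compact subset of $\Omega$, so the
steps exhaust $[0,\tau)$. This proves (b).

For (a), fix $a\in A$. The function $-u$ is a lower semicontinuous
supersolution for the control set $\{a\}$ and the Lagrangian $-\ell$. So (b)
gives $u(x)\le Q_u(t,x,a)$. This inequality extends to piecewise constant
controls by (\ref{coc}), and to relaxed controls by (R) and upper
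semicontinuity. One more use of (\ref{coc}) gives monotonicity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tube}]
We use the backward construction of \cite{ISW03}. We may assume
$\eps(t)\le\min\{1,\frac12\dist(\phi(t),\R^N\setminus\Omega)\}$. The curve
$X=(\phi,H,J)$ solves
\[
\dot x=f(x,\alpha),\qquad\dot y=h(x,\alpha),\qquad\dot z=e^{-y}\ell(x,\alpha).
\]
The last two equations are quadratures. Hence solutions of this system are
unique in both time directions and depend continuously on the data and the
relaxed control.

Take $0=t_0<t_1<\cdots$ with $t_k\to\tau$, let $\eps_k$ be the minimum of
$\eps$ on $[t_k,t_{k+1}]$, and set $\delta_0=\eps_0$. Given
$\delta_k\in(0,\eps_k]$, (R) provides an ordinary control $\alpha_k$ on
$[t_k,t_{k+1}]$ and $\delta_{k+1}\in(0,\eps_{k+1}]$ with this property: every
backward solution for $\alpha_k$ with terminal value in
$B_{\delta_{k+1}}(X(t_{k+1}))$ exists on $[t_k,t_{k+1}]$ and stays within
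$\delta_k$ of $X$. Concatenate the $\alpha_k$. The images at time $0$ of the
balls $B_{\delta_n}(X(t_n))$ under the backward flow are nonempty, compact and
nested. A common point of these images starts a solution $(\tilde\phi,y,z)$
that stays within $\eps(t)$ of $X(t)$ on $[0,\tau)$.

We have $\tilde H=y-y(0)$ and $\tilde J=e^{y(0)}(z-z(0))$, with
$|y(0)|,|z(0)|\le1$. So $|\tilde H-H|\le2$ and $\tilde J^+\le3(J^++2)$. If
$\tau<\infty$, the bound on $\eps$ forces $\tilde\phi$, like $\phi$, to leave
every compact subset of $\Omega$. Thus $[0,\tau)$ is its maximal interval.
\end{proof}

\section{Appendix: Construction of a Storage Function}

We prove (ii)$\Rightarrow$(iii) in Theorem \ref{thm4}. The function $\psi_0$
below is an available storage function of the kind used in \cite{KSW01}, and
the smoothing follows the pattern of \cite{LSW96}.

\medskip\noindent{\em Step 1: For all $R,M,r>0$ there is $T$ such that every
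trajectory from $B_R$ with $\Gamma(T)\le M$ lies in $B_r$ for all $t\ge T$.}
Choose $r'\in(0,r_0]$ with $\beta(r',0)\le r$. If the claim fails, then for
each $n$ some trajectory from $B_R$ has $\Gamma(n)\le M$ and avoids $B_{r'}$
on $[0,n]$. By (R), a relaxed trajectory of cost at most $M$ stays away from
$0$. This contradicts the relaxed form of $(Z_2)$.

\medskip\noindent{\em Step 2: Two auxiliary functions.}
For $k\ge2$ let $S_k=\{1/k\le|x|\le k\}$, and let $T_k$ be given by Step 1 for
$(R,M,r)=(k,1,1/(2k))$. If a trajectory is in $S_k$ at times $s$ and
$s'\ge s+T_k$, its cost on $[s,s+T_k]$ exceeds $1$. Cover its visits to $S_k$
during $[0,t]$ by successive nonoverlapping intervals of length $T_k$, each
starting at a visit. All but the last cost more than $1$. So the time spent in
$S_k$ during $[0,t]$ is at most $T_k(1+\Gamma(t))$.

Let $c_k$ be continuous, positive on the interior of $S_k$, zero elsewhere,
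and at most $2^{-k-1}/(1+T_k)$. Then $c=\sum_{k\ge2}c_k$ is continuous and
positive definite, and every trajectory satisfies
\begin{equation}\label{cc}
\int_0^tc(\phi)\,ds\le\tfrac14\big(1+\Gamma(t)\big).
\end{equation}
For a trajectory contained in $B_{1/n}$, the factor $\frac14$ can be replaced
by $2^{-n}$.

By Step 1 and the boundedness of reachable sets, the points $\phi(t,x,\alpha)$
with $|x|\le n$ and $\Gamma(t)\le n$ lie in a ball $B_{R_n}$. We may take
$R_n$ increasing to infinity. Choose a continuous positive definite $\theta$,
tending to $+\infty$ at infinity, with $\theta\le n/4$ on $B_{R_n}$ for all
$n\ge1$. For every integer $m\ge1$ we then have
\begin{equation}\label{th}
\theta(\phi(t))\le\tfrac14\big(m+\Gamma(t)\big)\qquad\text{if }|x|\le m .
\end{equation}

\medskip\noindent{\em Step 3: A continuous storage function.} Define
\[
P(t,x,\alpha)=\theta(\phi(t))+\int_0^tc(\phi)\,ds-\Gamma(t),\qquad
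\psi_0(x)=\sup_{t\ge0,\ \alpha\in\cA}P(t,x,\alpha).
\]
Then $\psi_0\ge\theta$. For $|x|\le m$, (\ref{cc}) and (\ref{th}) give
$P\le(m+1)/4-\Gamma(t)/2$. So $\psi_0$ is finite, and only pairs $(t,\alpha)$
with $\Gamma(t)\le m$ matter. If all trajectories from $x$ stay in $B_{1/n}$,
then $\psi_0(x)\le\max_{B_{1/n}}\theta+2^{-n}$. Hence $\psi_0(0)=0$ and
$\psi_0$ is continuous at $0$.

Given $r>0$, take $T$ from Step 1 for $(m,m,r)$. If $|x|\le m$, $t>T$ and
$\Gamma(t)\le m$, then $\phi(T)\in B_r$, and so
$P(t,x,\alpha)\le P(T,x,\alpha)+\sup_{B_r}\psi_0$. Thus, on $B_m$, $\psi_0$
differs by at most $\sup_{B_r}\psi_0$ from the supremum of $P$ over $t\le T$
and $\alpha\in\cA$. That supremum is continuous in $x$, by (R). Letting
$r\to0$ shows that $\psi_0$ is continuous. Concatenation of controls gives
\begin{equation}\label{diss}
\psi_0(\phi(t))-\psi_0(x)\le\int_0^t\big(g(\phi,\alpha)-c(\phi)\big)\,ds .
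\end{equation}

\medskip\noindent{\em Step 4: Smoothing.}
The functions $\psi^\delta(x)=\min_y[\psi_0(y)+|x-y|^2/\delta]$ are locally
Lipschitz and converge to $\psi_0$ locally uniformly as $\delta\to0$. Where
$\psi^\delta$ is differentiable, its gradient is $p=2(x-y)/\delta$ for a
minimizer $y$. This $p$ is a subgradient of $\psi_0$ at $y$, so (\ref{diss})
gives $p\cdot f(y,a)\le g(y,a)-c(y)$ for all $a$. Also $|x-y|\to0$ and
$|x-y|^2/\delta\le\psi_0(x)-\psi_0(y)\to0$, locally uniformly in $x$. By
$(A_2)$, it follows that $D\psi^\delta\cdot f\le g-c+o(1)$ almost everywhere,
with $o(1)$ uniform on compact sets. Mollifying $\psi^\delta$ at a small
enough scale gives smooth approximations of $\psi_0$ with the same property.

Let $\{\chi_i\}_{i\ge1}$ be a smooth, locally finite partition of unity on
$\R^N\setminus\{0\}$ with compact supports. Choose smooth $\psi_i$ such that,
on the support of $\chi_i$ and for all $a$,
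\[
|\psi_i-\psi_0|\le\tfrac12\psi_0,\qquad D\psi_i\cdot f\le g-\tfrac34c,\qquad
|\psi_i-\psi_0|\,|D\chi_i\cdot f|\le2^{-i-2}c .
\]
Since $\sum_iD\chi_i=0$, the function $\Psi=\sum_i\chi_i\psi_i$ satisfies
$\frac12\psi_0\le\Psi\le\frac32\psi_0$ and $D\Psi\cdot f\le g-c/2$ off the
origin. Set $\Psi(0)=0$.

Finally, choose a continuous $\kappa:(0,\infty)\to(0,1]$ with $\kappa=1$ on
$[2,\infty)$ and $\kappa(\Psi)|D\Psi|\le\Psi$ wherever $0<\Psi\le1$. This is
possible because $\{s\le\Psi\le1\}$ is a compact subset of
$\R^N\setminus\{0\}$ for each $s>0$. Then
$\psi(x)=\int_0^{\Psi(x)}\kappa(s)\,ds$ is $C^1$ on $\R^N$, positive definite,
and tends to $+\infty$ at infinity. For $x\ne0$,
\[
D\psi\cdot f=\kappa(\Psi)\,D\Psi\cdot f<\kappa(\Psi)\,g\le g .
\]
So $\psi$ is a storage function.\qed

\end{document}
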